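# A Short Proof of Sparse Parameter Recovery from Aggregated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitive or bulky data are often released only as group averages. Bhowmik, Ghosh and Koyejo showed that $\ell_1$ minimization recovers a sparse linear model exactly from such averages, with high probability, if the groups are large and the matrix of true group means has restricted isometry constant below $3/(4+\sqrt6)\approx0.465$. Their argument rests on a compressed sensing theorem of Foucart. We give a short proof from first principles. It uses the isometry hypothesis on a single set of coordinates. It needs no decomposition of the error into blocks or into a convex combination of sparse vectors, and no isometry estimate for the empirical means. The proof works up to the optimal threshold $1/\sqrt2$, and also covers noisy and histogram-aggregated targets.

## 1. Introduction

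Hospitals, surveys and sensor networks often report averages over groups in place of individual records. If the individuals follow a linear model, each group supplies one linear equation in the unknown parameter. There are typically fewer groups than unknowns, and the coefficients of the equations carry sampling error.

The main theorem of [Bhowmik et al. 2016, Theorem 3.1] says that a sparse parameter can still be found exactly. Their route is to transfer the restricted isometry property from the true means to the empirical means, and then to invoke [Foucart 2010]. Most of the difficulty lies in that citation. The short textbook argument cannot replace it, because it requires an isometry constant below $1/3$.

This paper gives a complete proof that invokes no recovery theorem. Its contributions are as follows:

1. We prove the deterministic inequality behind sparse recovery by choosing one set of coordinates and applying the Cauchy–Schwarz inequality on it. The inequality, with its sharp threshold $1/\sqrt2$, is essentially that of [Cai & Zhang 2014]. What is new, to our knowledge, is the proof.
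2. We deduce the main theorem of Bhowmik et al. under a weaker isometry hypothesis and with explicit constants. We also quantify their requirement that the groups be large, and show that it cannot be dropped.
3. We obtain their two further theorems, on noise and on histograms, from the same inequality.

All proofs are in the supplement that ends the paper. Parts A–C contain the entire proof of the main theorem.

## 2. Recovery from Exact Means

There are $k$ groups, each with $n$ independent samples. Sample $i$ of group $j$ has features $\mathbf x_{i,j}\in\mathbb R^d$ with mean $\boldsymbol\mu_j$, and target

$$y_{i,j}=\mathbf x_{i,j}^\top\boldsymbol\beta_0+\epsilon_{i,j}. \tag{1}$$

The true mean matrix $\mathbf M\in\mathbb R^{k\times d}$ has rows $\boldsymbol\mu_j^\top$. Fix an integer $1\le s\le d$. A vector is *$s$-sparse* if it has at most $s$ nonzero entries.

### 2.1. A Lower Bound for the True Mean Matrix

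**Definition 2.1.** *The matrix $\mathbf M$ is a* $(2s,\delta)$-restricted isometry *if*

$$(1-\delta)\|\mathbf z\|_2^2\le\|\mathbf M\mathbf z\|_2^2\le(1+\delta)\|\mathbf z\|_2^2\quad\text{for all $2s$-sparse }\mathbf z. \tag{2}$$

For $0\le\delta<1/\sqrt2$, we measure the margin below the threshold by

$$\gamma=\frac{1/\sqrt2-\delta}{\sqrt{1+\delta}}>0 .$$

**Theorem 2.1 (Lower Bound; cf. [Cai & Zhang 2014]).** *Let $\mathbf M$ be a $(2s,\delta)$-restricted isometry with $\delta<1/\sqrt2$. If $\boldsymbol\beta_0$ is $s$-sparse and $\|\boldsymbol\beta\|_1\le\|\boldsymbol\beta_0\|_1$, then $\mathbf h=\boldsymbol\beta-\boldsymbol\beta_0$ satisfies*

$$\|\mathbf M\mathbf h\|_2\ge\gamma\|\mathbf h\|_2. \tag{3}$$

In particular $\mathbf M\boldsymbol\beta=\mathbf M\boldsymbol\beta_0$ forces $\boldsymbol\beta=\boldsymbol\beta_0$, which is exact recovery from the true means.

**Key observation:** Let $\mathbf h_S$ keep the $s$ largest entries of $\mathbf h$, and put $\mathbf w=(\mathbf I-\mathbf M^\top\mathbf M)\mathbf h_S$. It is enough to bound the single number $\langle\mathbf w,\mathbf h\rangle$. The usual proofs cut $\mathbf h$ into sparse pieces so that (2) applies to each. We sort $\mathbf w$ instead. Outside $S$, only its $s$ largest entries enter the bound, so (2) is needed on just one set of at most $2s$ coordinates.

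### 2.2. The Size of the Aggregation Error

The learner sees the matrix $\widehat{\mathbf M}_n=\mathbf M+\mathbf E_n$ of empirical feature means and the vector $\hat{\boldsymbol\upsilon}_n$ of empirical target means.

Call a random variable $Z$ *sub-Gaussian with parameter $v>0$* if $\mathbb E e^{tZ}\le e^{t^2v/2}$ for all real $t$. Following Bhowmik et al., we assume throughout that every coordinate of $\mathbf x_{i,j}-\boldsymbol\mu_j$ is sub-Gaussian with parameter $\sigma^2$. Different coordinates and different groups may be arbitrarily dependent. The following standard estimate allows for this.

**Lemma 2.2.** *If each coordinate of a random vector $\mathbf Z\in\mathbb R^m$ is sub-Gaussian with parameter $v$, then $\Pr(\|\mathbf Z\|_2\ge r)\le\sqrt2\,e^{-r^2/(4mv)}$ for all $r>0$.*

Each of the $kd$ entries of $\mathbf E_n$ is an average of $n$ independent terms. Multiplying moment generating functions shows that it has parameter $\sigma^2/n$. The Frobenius norm therefore satisfies

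$$\Pr(\|\mathbf E_n\|_F\ge r)\le\sqrt2\,\exp\Big(-\frac{nr^2}{4kd\sigma^2}\Big). \tag{4}$$

## 3. Recovery from Empirical Means

Replacing $\mathbf M$ by $\widehat{\mathbf M}_n$ changes the left side of (3) by at most $\|\mathbf E_n\|_F\|\mathbf h\|_2$. This gives all three results of this section.

### 3.1. Noise-Free Targets

When $\epsilon_{i,j}=0$, averaging (1) gives $\widehat{\mathbf M}_n\boldsymbol\beta_0=\hat{\boldsymbol\upsilon}_n$ exactly, as Bhowmik et al. observed. Their estimator is

$$\min_{\boldsymbol\beta}\|\boldsymbol\beta\|_1\quad\text{s.t.}\quad\widehat{\mathbf M}_n\boldsymbol\beta=\hat{\boldsymbol\upsilon}_n. \tag{5}$$

**Theorem 3.1 (Main Result).** *Let $\mathbf M$ be a $(2s,\delta)$-restricted isometry with $\delta<1/\sqrt2$, let the targets be noise-free, and put*

$$C_0=\frac{\gamma^2}{8kd\sigma^2}=\frac{(1/\sqrt2-\delta)^2}{8kd\sigma^2(1+\delta)}.$$

*With probability at least $1-\sqrt2\,e^{-2C_0n}$, every $s$-sparse $\boldsymbol\beta_0$ is the unique solution of its problem (5). This probability is at least $1-e^{-C_0n}$ as soon as $C_0n\ge3/8$.*

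Bhowmik et al. assume that $\boldsymbol\beta_0$ has sparsity $\kappa_0<s_0$ and that the isometry constant of order $2s_0$ satisfies $\delta_{2s_0}<\Theta_0=3/(4+\sqrt6)$. To obtain their theorem, take $s=\kappa_0$ and $\delta=\delta_{2s_0}$ (the case $\kappa_0=0$ is trivial). Since $\Theta_0<1/\sqrt2$,

$$C_0\ \ge\ \frac18\cdot\frac{(\Theta_0-\delta_{2s_0})^2}{kd\sigma^2(1+\delta_{2s_0})},$$

which is their rate with an explicit absolute constant.

They ask for sufficiently large $n$ in the sentence introducing their theorem, though not in its displayed statement. The condition $C_0n\ge3/8$ quantifies this. It excludes only cases where the promised probability $1-e^{-C_0n}$ is below $1/3$, and Section 4.2 shows that some such condition is necessary.

### 3.2. Noisy Targets

Suppose now that each $\epsilon_{i,j}$ is sub-Gaussian with parameter $\rho^2$. For $\xi>0$, consider

$$\min_{\boldsymbol\beta}\|\boldsymbol\beta\|_1\quad\text{s.t.}\quad\|\widehat{\mathbf M}_n\boldsymbol\beta-\hat{\boldsymbol\upsilon}_n\|_2\le\xi. \tag{6}$$

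We use a closed constraint so that the minimum is attained whenever the problem is feasible.

**Theorem 3.2 (Noise).** *Let $\mathbf M$ be as in Theorem 3.1 and let $\boldsymbol\beta_0$ be $s$-sparse. Put $C_1=C_0/16$ and $C_2=\xi^2/(8k\rho^2)$. With probability at least $1-\sqrt2\,e^{-2C_1n}-\sqrt2\,e^{-2C_2n}$, problem (6) is feasible and every solution $\hat{\boldsymbol\beta}$ satisfies*

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|_2\le\frac{8\xi}{3\gamma}.$$

As before, each term $\sqrt2\,e^{-2C_in}$ is at most $e^{-C_in}$ once $C_in\ge3/8$. This gives Theorem 3.2 of Bhowmik et al., with the threshold raised from $\sqrt2-1$ to $1/\sqrt2$. At $\delta=0.2$ the error is below $5.8\,\xi$, compared with the $8.5\,\xi$ that they quote.

### 3.3. Histogram-Aggregated Targets

Finally, suppose the noise-free targets of each group are reported as a histogram with bins of width at most $\Delta$. Let $\hat{\boldsymbol\upsilon}_\Delta$ be the vector of group means after each target is moved to the midpoint of its bin.

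**Theorem 3.3 (Histograms).** *Let $\mathbf M$, $\boldsymbol\beta_0$ and $C_1$ be as in Theorem 3.2. Solve (6) with $\hat{\boldsymbol\upsilon}_\Delta$ in place of $\hat{\boldsymbol\upsilon}_n$ and with $\xi=\sqrt k\,\Delta/2$. With probability at least $1-\sqrt2\,e^{-2C_1n}$, every solution lies within $\ell_2$ distance $4\sqrt k\,\Delta/(3\gamma)$ of $\boldsymbol\beta_0$.*

This gives their Theorem 3.3, again with the larger threshold.

## Related Work

The model, the estimators and the original forms of Theorems 3.1–3.3 are due to [Bhowmik et al. 2016]. Our account of their argument follows their main text, as we have not seen their supplement. Written out in full, that route needs a concentration bound, a perturbation bound for isometry constants such as [Herman & Strohmer 2010, Theorem 1], and a recovery theorem valid up to $\Theta_0$. The standard proofs of such recovery theorems are of two kinds:

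1. *Block decompositions.* The error is sorted and cut into blocks, and the cross terms are summed by comparing consecutive blocks. The short version reaches $1/3$ [Foucart & Rauhut 2013, Chapter 6], and a refinement reaches $\sqrt2-1$ [Candès 2008]. Both fall short of $\Theta_0$. The proofs that reach or pass $\Theta_0$ add a sharper inequality for sorted sequences and an optimization over a parameter [Foucart 2010; Cai et al. 2010; Andersson & Strömberg 2014].
2. *Convex decompositions.* An induction shows that the tail of the error is a convex combination of bounded sparse vectors [Cai & Zhang 2014; Xu & Xu 2013]. Cai and Zhang insert these vectors into a quadratic identity with two tuned parameters and reach $1/\sqrt2$. At order $2s$, the noise constant in their Theorem 2.1 is our $1/\gamma$. [Zhang 2026] extends the sharp thresholds to penalized estimators.

Recent expositions still use $1/3$ for the elementary result [Bandeira et al. 2026, Section 15.3; Lu 2026, Section 5.3].

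Our proof replaces either decomposition with the one-line inequality (8) below. It has no induction, quadratic identity or tuned parameter. The perturbation bound for isometry constants also disappears, because we perturb (3) directly.

The individual ingredients have precedents. Inequality (8) is the greedy bound for the fractional knapsack problem [Dantzig 1957], and is the dual counterpart of the convex decomposition. Pairing $\mathbf M\mathbf h$ with $\mathbf M\mathbf h_S$ is the opening step of the textbook proof and of Xu and Xu's. Those proofs estimate the contributions from $S$ and its complement separately, whereas we estimate them together. The bound on a restriction of $(\mathbf I-\mathbf M^\top\mathbf M)\mathbf h_S$ is standard in the analysis of hard thresholding [Foucart & Rauhut 2013, Chapter 6]. A small exceptional set of large correlations already appears in the dual certificate of [Candès & Tao 2005]. Bounds of the form (3) are restricted eigenvalue conditions [Bickel et al. 2009], and the Gaussian device in Lemma 2.2 is textbook material [Wainwright 2019, Chapter 2].

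## 4. Discussion

### 4.1. Dependence on the Dimension

The same proof replaces the factor $d$ in the sample size by $s\log d$. In Part A, (7) gives $\|\mathbf h\|_1\le2s$, so (9) also yields the scale-invariant bound

$$\|\mathbf M\mathbf h\|_2\ge\frac{\gamma}{\sqrt{2s}}\|\mathbf h\|_1 .$$

Moreover, $\|\mathbf E_n\mathbf h\|_2$ is at most $\|\mathbf h\|_1$ times the largest Euclidean norm of a column of $\mathbf E_n$. Arguing as in Part C, (5) can fail only if some column has norm at least $\gamma/\sqrt{2s}$. By Lemma 2.2 and a union bound, the failure probability is at most

$$\sqrt2\,d\,\exp\Big(-\frac{n\gamma^2}{8ks\sigma^2}\Big).$$

### 4.2. Necessity of the Hypotheses

The threshold $1/\sqrt2$ cannot be replaced by a larger constant. Deterministic features give $\widehat{\mathbf M}_n=\mathbf M$, and $\ell_1$ minimization fails on some $s$-sparse vector for certain $(2s,\delta)$-restricted isometries with $\delta$ arbitrarily close to $1/\sqrt2$ [Davies & Gribonval 2009; Cai & Zhang 2014, Theorem 2.2].

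Nor can a success probability of $1-\exp(-cn\gamma^2/(kd\sigma^2))$, with an absolute constant $c>0$, hold for every $n$. Take $k=d=4s$. Let each feature vector in group $j$ be $\mathbf 0$ or $2\mathbf e_j$ with equal probability, independently of all others. Then $\mathbf M=\mathbf I$, $\delta=0$ and $\sigma=1$. For $n=1$, a parameter with exactly $s$ nonzero entries is recovered only if the $s$ corresponding feature vectors are all nonzero. This has probability $2^{-s}$, which for large $s$ is below $1-e^{-c/(32s^2)}$. The same example applies with $\Theta_0$ in place of $1/\sqrt2$.

## 5. Conclusion and Future Work

Recovery from group averages follows from a lower bound for the true mean matrix and a tail bound for the sampling error. The lower bound has a short proof, at the sharp threshold, once coordinates are selected by the size of $(\mathbf I-\mathbf M^\top\mathbf M)\mathbf h_S$. We have not determined whether the sample size in Section 4.1 is optimal when only the marginals of the features are controlled.

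## Supplement: Proofs

We write $\mathbf z_S$ for the vector that equals $\mathbf z$ on $S$ and is zero elsewhere. "Largest" refers to absolute value, with ties broken arbitrarily.

### A. Proof of Theorem 2.1

*Normalization.* If $S_0$ is the support of $\boldsymbol\beta_0$, then

$$\|\boldsymbol\beta_0\|_1\ge\|\boldsymbol\beta_0+\mathbf h\|_1\ge\|\boldsymbol\beta_0\|_1-\|\mathbf h_{S_0}\|_1+\|\mathbf h_{S_0^c}\|_1 .$$

So $S_0$ carries at least half of $\|\mathbf h\|_1$, and hence so does the set $S$ indexing the $s$ largest entries of $\mathbf h$. This property and (3) are invariant under scaling, and $\mathbf h=\mathbf 0$ is trivial, so assume $\|\mathbf h_S\|_2^2=s$. Then

$$|h_i|\le1\ \ (i\notin S),\qquad\sum_{i\notin S}|h_i|\le\|\mathbf h_S\|_1\le s,\qquad\text{and hence}\quad\|\mathbf h\|_2^2\le2s. \tag{7}$$

*Choice of coordinates.* Put $\mathbf w=(\mathbf I-\mathbf M^\top\mathbf M)\mathbf h_S$. Let $T$ index the $s$ largest entries of $\mathbf w$ outside $S$, or all of them if there are fewer than $s$. Outside $S$ the weights $|h_i|$ are at most $1$ and total at most $s$, so

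$$\sum_{i\notin S}|w_i||h_i|\le\sum_{i\in T}|w_i|. \tag{8}$$

Indeed, this is immediate if $T=S^c$. Otherwise, with $t=\min_{i\in T}|w_i|$, the left side is at most

$$ts+\sum_{i\notin S}(|w_i|-t)|h_i|\ \le\ ts+\sum_{i\in T}(|w_i|-t)\ =\ \sum_{i\in T}|w_i| .$$

*Use of the isometry.* By (2), the symmetric submatrix of $\mathbf I-\mathbf M^\top\mathbf M$ indexed by $S\cup T$ has all its eigenvalues in $[-\delta,\delta]$. It maps $\mathbf h_S$ to $\mathbf w_{S\cup T}$, so $\|\mathbf w_{S\cup T}\|_2\le\delta\sqrt s$. By (8) and Cauchy–Schwarz,

$$s-\langle\mathbf M\mathbf h_S,\mathbf M\mathbf h\rangle=\langle\mathbf w,\mathbf h\rangle\le\sum_{i\in S}|w_i||h_i|+\sum_{i\in T}|w_i|\le\|\mathbf w_{S\cup T}\|_2\sqrt{s+|T|}\le\sqrt2\,\delta s .$$

Since $\|\mathbf M\mathbf h_S\|_2\le\sqrt{(1+\delta)s}$, it follows that

$$\|\mathbf M\mathbf h\|_2\ge\frac{(1-\sqrt2\,\delta)s}{\sqrt{(1+\delta)s}}=\gamma\sqrt{2s}\ge\gamma\|\mathbf h\|_2.\qquad\blacksquare \tag{9}$$

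### B. Proof of Lemma 2.2

Let $g$ be a standard normal variable independent of $\mathbf Z$. Integrating $e^{gZ_i/\sqrt{2v}}$ in the two possible orders gives

$$\mathbb E\,e^{Z_i^2/(4v)}=\mathbb E\,e^{gZ_i/\sqrt{2v}}\le\mathbb E\,e^{g^2/4}=\sqrt2 .$$

By convexity, $\mathbb E\,e^{\|\mathbf Z\|_2^2/(4mv)}\le\frac1m\sum_i\mathbb E\,e^{Z_i^2/(4v)}\le\sqrt2$. Markov's inequality finishes the proof. $\blacksquare$

### C. Proof of Theorem 3.1

By (4), the event $\|\mathbf E_n\|_F<\gamma$ has probability at least $1-\sqrt2\,e^{-2C_0n}$. Suppose it occurs, and let $\boldsymbol\beta_0$ be $s$-sparse. Then $\boldsymbol\beta_0$ is feasible for (5). If $\boldsymbol\beta_0+\mathbf h$ is feasible with no larger $\ell_1$ norm, then $(\mathbf M+\mathbf E_n)\mathbf h=\mathbf 0$, and Theorem 2.1 gives

$$\gamma\|\mathbf h\|_2\le\|\mathbf M\mathbf h\|_2=\|\mathbf E_n\mathbf h\|_2\le\|\mathbf E_n\|_F\|\mathbf h\|_2 .$$

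Hence $\mathbf h=\mathbf 0$. The last assertion of the theorem holds because $\sqrt2<e^{3/8}$. $\blacksquare$

### D. Proofs of Theorems 3.2 and 3.3

By (4), $\|\mathbf E_n\|_F<\gamma/4$ except with probability at most $\sqrt2\,e^{-2C_1n}$. Suppose this bound holds and $\boldsymbol\beta_0$ is feasible for (6). Then Theorem 2.1 applies to every solution $\hat{\boldsymbol\beta}=\boldsymbol\beta_0+\mathbf h$, and

$$\tfrac34\gamma\|\mathbf h\|_2\le\|\mathbf M\mathbf h\|_2-\|\mathbf E_n\mathbf h\|_2\le\|\widehat{\mathbf M}_n\mathbf h\|_2\le2\xi .$$

This is the error bound in both theorems. It remains to check that $\boldsymbol\beta_0$ is feasible.

In Theorem 3.2, the $k$ coordinates of $\hat{\boldsymbol\upsilon}_n-\widehat{\mathbf M}_n\boldsymbol\beta_0$ are noise averages, each sub-Gaussian with parameter $\rho^2/n$. By Lemma 2.2, feasibility fails with probability at most $\sqrt2\,e^{-2C_2n}$, and a union bound completes the proof.

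In Theorem 3.3, moving a target to its bin midpoint changes it by at most $\Delta/2$. Thus $\|\hat{\boldsymbol\upsilon}_\Delta-\widehat{\mathbf M}_n\boldsymbol\beta_0\|_2\le\sqrt k\,\Delta/2=\xi$ always. $\blacksquare$
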